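# Every partial inverse labelling problem with unweighted $L_1$-norm is polynomial, APX-hard but 2-approximable, or $\Sigma_2^p$-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labelling problem asks for a cheapest assignment of labels to variables, subject to linear costs and to hard or soft constraints from a fixed finite language. Its partial inverse is to change the linear costs so that some optimal labelling extends a given partial one. The change is measured by the unweighted $L_1$-norm and is not subject to bounds. We classify this problem for every finite language on every finite label set. There are three cases, and it is decidable which one applies.

In the first case, a simple polynomial-time algorithm is optimal. In the second, the same algorithm has ratio 2 and every ratio below $17/16$ is NP-hard. Under the Unique Games Conjecture, so is every ratio below 2. In the third, the problem is $\Sigma_2^p$-hard to approximate within $n^{1/2-\varepsilon}$, where $n$ is the number of variables.

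## 1 Introduction

Consider a combinatorial optimization problem with a cost coefficient for each element of a ground set. In its inverse, a feasible solution is given, and the coefficients have to be changed as little as possible to make this solution optimal. Ahuja and Orlin [1] proved a general transfer theorem: if the original problem is polynomially solvable for all linear costs, then so is its inverse under the $L_1$- and $L_\infty$-norms. Heuberger [8] surveys the area.

In a partial inverse problem only a part of the solution is given, and the transfer theorem fails. Under the unweighted $L_1$-norm, the partial inverse assignment problem is polynomially solvable (Yang and Zhang [19]), while the partial inverse minimum cut problem is strongly NP-hard (Gassner [5]). This leads to two questions. What separates the easy partial inverse problems from the hard ones? How much of the transfer theorem survives?

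We answer both questions, for the unweighted $L_1$-norm without bounds, for all problems defined by a finite language of local constraints. These include all minimum cost homomorphism problems with a fixed target, closure, vertex cover and Gassner's cut problem. The answer concerns the following procedure.

**Completion algorithm.** Find a cheapest solution that extends the partial one. Solve the ordinary inverse problem for this solution.

Unless P = NP, this algorithm solves every polynomial case optimally. It is a 2-approximation whenever the original problem is polynomial. If the Unique Games Conjecture also holds, then there is no language for which another polynomial algorithm achieves a better constant ratio. With two labels the transfer theorem survives in full, and we obtain a closed formula for the partial inverse of submodular minimization.

Section 2 states the classification. Sections 3 and 4 analyse the algorithm, Section 5 proves the hardness results, and Section 6 treats special cases.

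## 2 The labelling problem and its (partial) inverse

Let $D$ be a finite set of labels. A *language* $\Gamma$ is a finite set of functions $\varphi:D^r\to\mathbb Q\cup\{\infty\}$ of arbitrary arities. An *instance* on a finite set $V$ of variables is a function

$$f(x)=\sum_j\lambda_j\varphi_j(x_{S_j})+\sum_{v\in V}c(v,x_v),\qquad x\in D^V.$$

Here $\varphi_j\in\Gamma$, each $S_j$ is a tuple of variables, $\lambda_j\ge0$ and $c(v,a)$ are rational, and $0\cdot\infty=\infty$. Functions of the form of the second sum are called *linear*. A labelling $x$ is *feasible* if $f(x)<\infty$. The labelling problem is to minimize $f$ over the feasible labellings. It is also known as the conservative valued constraint satisfaction problem.

In the partial inverse problem PI($\Gamma$), labels are prescribed for some variables. A *completion* is a feasible labelling that has these labels, and we assume that one exists. The task is to find coefficients $\tilde c$ such that

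- some completion is optimal with respect to $\tilde c$, and
- $\|c-\tilde c\|_1$ is minimum.

For feasible $x$, let $\operatorname{inv}(x)$ be the least distance $\|c-\tilde c\|_1$ at which $x$ becomes optimal. Thus PI($\Gamma$) minimizes $\operatorname{inv}$ over all completions. Write $\Delta(x,z)=\{v\mid x_v\ne z_v\}$ and $w(S)=\sum_{v\in S}w_v$.

**Lemma 2.1.** *For every feasible $x$,*

$$\operatorname{inv}(x)=\min\{w(V)\mid w\ge0,\ w(\Delta(x,z))\ge f(x)-f(z)\text{ for all feasible }z\}.\tag{1}$$

*Proof.* Given $w$, lower each $c(v,x_v)$ by $w_v$. Given $\tilde c$, put $w_v=\sum_a|c(v,a)-\tilde c(v,a)|$. □

In particular, $\operatorname{inv}(x)\ge f(x)-\min f$, and

$$\operatorname{inv}(x)\ge 2f(x)-f(z)-f(z')\qquad\text{if }\Delta(x,z)\cap\Delta(x,z')=\emptyset.\tag{2}$$

We may *forbid* a label at a variable by setting $c(v,a)=\infty$. By (1), a sufficiently large finite cost has the same effect, provided that a completion remains.

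**Minimum cuts.** Gassner's problem fits this form with $D=\{0,1,2\}$. Each vertex $i$ has a variable $x_i\in\{0,1\}$, where 1 denotes the source side, and $x_s=1$, $x_t=0$. Each arc $e=(i,j)$ has a variable subject to the hard constraints

$$x_e=0\Rightarrow x_i=0,\qquad x_e=2\Rightarrow x_j=1.$$

Its capacity is $c(e,1)$, and all other coefficients are 0. Call this language $\Gamma_{\rm cut}$. Minimizing over the arc variables gives the capacity of the cut. Lowering $c(e,1)$ acts as a capacity decrease, and lowering any other coefficient acts as a new arc leaving $s$ or entering $t$. Capacity increases are never needed [5, Lemma 3.1], so the two partial inverse problems have the same optimal value.

**Earlier work.** The labelling problem itself is polynomial or NP-hard for every language. This was shown by Takhanov [17] for hard constraints and by Kolmogorov and Živný [11] in general. Lai and Orlin [12] studied partial inverse problems with bounds and a single prescribed element. They proved hardness for cuts, paths and assignments, and gave polynomial algorithms for matroids and closures. Grüne et al. [6] proved $\Sigma_2^p$-completeness for the partial inverse versions of a large class of NP-hard problems, again with bounds. Bounds or weights can protect a gadget from modification. In our setting no such protection is available.

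**The classification.** In the following definitions, $0$ and $1$ stand for any two distinct labels, and $p,q$ are two distinct variables of an instance, called its *ends*.

- $\Gamma$ is *frustrated* if, in some instance, the minimizers take exactly the values $01$ and $10$ on $(p,q)$, while some feasible labelling takes the value $00$. This corresponds to a soft self-loop in [11].
- An *implication* is an instance whose minimizers take exactly the values $00,01,11$ on $(p,q)$.
- An implication is *loose* if every variable takes at most two labels over its minimizers. It is *tight* if it has exactly three minimizers and some variable takes three different labels on them.
- $\Gamma$ is *mixed* if it has a loose and a tight implication for the same labels $0,1$.

**Theorem 2.2.** *Let $\Gamma$ be a language and $\varepsilon>0$.*

*(a) If $\Gamma$ is neither frustrated nor mixed, then the completion algorithm solves* PI($\Gamma$) *optimally in polynomial time.*

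*(b) If $\Gamma$ is mixed but not frustrated, then the completion algorithm is a polynomial-time 2-approximation. Approximation within $17/16-\varepsilon$ is NP-hard. Under the Unique Games Conjecture, so is approximation within $2-\varepsilon$.*

*(c) If $\Gamma$ is frustrated, then approximating the optimal value of* PI($\Gamma$) *within $|V|^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard.*

*It is decidable which case holds.*

A proof of the Unique Games Conjecture has been announced in [14]. We keep the conjecture as an explicit hypothesis. It is used only in Theorem 5.3.

## 3 The completion algorithm has ratio 2

An *orientation* of an instance is a tournament $<_v$ on $D$ for each variable $v$ such that

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y)\qquad\text{for all }x,y.\tag{3}$$

Here $\wedge$ and $\vee$ select the smaller and the larger label in each coordinate. The tournaments need not be transitive. We write $x\le y$ if $x\wedge y=x$. Adding a linear function or forbidding labels preserves (3), and the minimizers of an oriented instance are closed under $\wedge$ and $\vee$.

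Such operations come from Cohen, Cooper and Jeavons [2], and instance-dependent ones are constructed in the algorithm of [11]. We give a direct proof of the form that we need.

**Lemma 3.1.** *If $\Gamma$ is not frustrated, then every instance has an orientation.*

*Proof.* Call a pair of distinct labellings an *edge* if they are the only minimizers of $f+\ell$ for some linear $\ell$. Define a graph $H$ on the triples $(v,a,b)$ with $a\ne b$. For every edge $\{x,y\}$, taken in either order, and all distinct $u,v\in\Delta(x,y)$, join $(u,x_u,y_u)$ to $(v,x_v,y_v)$.

Consider a path in $H$ from $(u,a,b)$ to $(v,a',b')$. For each step take a copy of the corresponding instance $f+\ell$, and identify consecutive copies at the variable of their common triple. We call the sum a *link*. It has exactly two minimizers, and they take the values $(a,a')$ and $(b,b')$ on its two end variables.

No path joins $(v,a,b)$ to $(v,b,a)$. Otherwise its link would show that $\Gamma$ is frustrated, because using the same labelling in every copy gives the feasible end values $(a,a)$. Hence reversing all triples matches the components of $H$ in pairs. Choose one component from each pair, and put $a<_vb$ if $(v,a,b)$ lies in a chosen component. Then the two members of every edge are comparable.

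Let $x\ne y$ be feasible, and forbid all labels except $x_v,y_v$ at each $v$. The remaining labellings form a 0/1 cube with bottom $x\wedge y$ and top $x\vee y$. Consider the convex hull of the points $(z,t)$ with $z$ a feasible vertex of the cube and $t\ge f(z)$. Let $F$ be its smallest face containing the lowest point above the centre of the cube. This face is bounded, and its geometric edges are edges in the above sense.

At a vertex of $F$ with maximum coordinate sum in the cube, all edges therefore lead downwards. So this vertex dominates the centre and must be the top. Likewise, the bottom is a vertex of $F$. The lowest point above the centre thus has height $\frac12(f(x\wedge y)+f(x\vee y))$, which proves (3). □

**Lemma 3.2.** *If $\Gamma$ is not frustrated, then its labelling problem is polynomially solvable.*

*Proof.* A majority operation is a map $\mu:D^3\to D$ that returns $a$ whenever two arguments equal $a$. Thapper and Živný [18, Lemma 2.9 and Theorem 3.3] proved the following. If one majority operation preserves the feasible tuples of all functions of a finite language and the minimizers of all its instances, then the Sherali–Adams relaxation of level $(2,3)$ is exact. We apply this to $\Gamma$ together with the functions $0\cdot\varphi$ and all unary 0/1 functions. Rational coefficients are handled by scaling, and a minimizer is found by fixing variables one at a time.

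Suppose that every majority operation $\mu$ fails on three minimizers $x,y,z$ of some instance $f_\mu$. Rename each variable $v$ of $f_\mu$ as $(x_v,y_v,z_v)$, and add all these instances. The sum is an instance on $V=D^3$, so its labellings are ternary operations. The three projections $e_1,e_2,e_3$ minimize every summand. By Lemma 3.1, so does $((e_1\vee e_2)\wedge(e_1\vee e_3))\wedge(e_2\vee e_3)$. This is a majority operation, which is a contradiction. □

For a feasible $x$ and an arbitrary labelling $z$ of an oriented instance, put

$$G_x(z)=2f(x)-f(x\vee z)-f(x\wedge z).$$

**Lemma 3.3.** *If $f$ satisfies (3) and $x$ is feasible, then $\operatorname{inv}(x)=\max_zG_x(z)$.*

*Proof.* The inequality $\ge$ follows from (2). For $S\subseteq V$, let

$$U(S)=\max\{f(x)-f(z)\mid z\ge x,\ \Delta(x,z)\subseteq S\},$$

and define $U'(S)$ in the same way with $z\le x$. If $z,z'\ge x$, then $z\vee z'$ and $z\wedge z'$ differ from $x$ on the union and the intersection of $\Delta(x,z)$ and $\Delta(x,z')$, respectively. So $U$ is supermodular by (3), and so is $U'$. Both are nonnegative and vanish on $\emptyset$. Edmonds' intersection theorem [4], applied to $-U$ and $-U'$, gives

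$$\min\{w(V)\mid w(S)\ge\max(U(S),U'(S))\text{ for all }S\}=\max_S\,\bigl(U(S)+U'(V\setminus S)\bigr).$$

The right-hand side equals $\max_zG_x(z)$. Every $w$ on the left is feasible in (1), because $f(x)-f(z)\le G_x(z)\le w(\Delta(x,z))$. □

**Theorem 3.4.** *If $\Gamma$ is not frustrated, then the completion algorithm is a polynomial-time 2-approximation for* PI($\Gamma$).

*Proof.* A cheapest completion $x$ is found by Lemma 3.2. The separation problem for (1) is a labelling problem, so the ellipsoid method solves (1), as in [1]. For every completion $y$, Lemma 3.3 gives

$$\operatorname{inv}(x)\le2(f(x)-\min f)\le2(f(y)-\min f)\le2\operatorname{inv}(y).\qquad\square$$

## 4 When the completion algorithm is optimal

We show that a single instance on which the algorithm fails yields both kinds of implication. We need a decomposition lemma first. In this section, the labels of a variable are those that it takes in feasible labellings.

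**Lemma 4.1.** *Let $f$ be a feasible oriented instance with at most three labels per variable. Then $V$ splits into blocks $K$ with $f(x)=\sum_Kf_K(x_K)$ such that the following holds. If $K$ contains a variable with exactly two labels, then all tournaments in $K$ are transitive on their labels, and the least and greatest feasible labellings of $f_K$ form an edge.*

*Proof.* Join two variables if some edge changes both. The blocks are the connected components.

*The sum.* Let $K$ be a block and $m(\ell)=\min(f+\ell)$. Suppose that $\ell$ and $\ell'$ have the same coefficients on $K$ and that each has a unique minimizer. After a small generic translation of the segment from $\ell$ to $\ell'$, the minimizer changes only along edges. No such edge changes variables of $K$ alone, since the difference of its two values would be constant on the segment. Hence it changes no variable of $K$.

Thus the $K$-part of the gradient of the piecewise linear function $m$ depends only on the $K$-part of $\ell$. So $m$ is a sum over the blocks, and the same follows for $f(x)=\sup_\ell(m(\ell)-\ell(x))$.

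*Transitivity.* Suppose that an edge $\{x,y\}$ changes both a variable $v$ whose three labels form a cycle and a variable $u$ whose labels are transitively ordered. Let $x,y$ be the only minimizers of $g=f+\ell$. Let $\sigma(a)$ be the largest label of $u$ among the minimizers of $g$ subject to $z_v=a$. By (3), $a<_va'$ implies $\sigma(a)\le\sigma(a')$. So $\sigma$ is constant on the cycle, although $\sigma(x_v)=x_u\ne y_u=\sigma(y_v)$. Since a block is connected, the claim follows.

*The edge.* Let $\bot$ and $\top$ be the least and greatest feasible labellings of $f_K$. Let $F$ be the face defined in the proof of Lemma 3.1 for their cube. Its vertices form a sublattice containing $\bot$ and $\top$, so they are described by inequalities $z_u\le z_v$. The centre lies in the relative interior of the projection of $F$, so all these inequalities are equations.

If $F$ is not an edge, there is therefore a proper partition $K=A\cup B$ such that $t=(\top_A,\bot_B)$ and $t'=(\bot_A,\top_B)$ are vertices of $F$. Choose an edge $x\le y$ that changes variables in both $A$ and $B$. For $\alpha,\beta$ in the chain $\bot,x,y,\top$, the labelling $(\alpha_A,\beta_B)=(\alpha\wedge t)\vee(\beta\wedge t')$ is feasible. The values of $f_K$ on these labellings form a $4\times4$ table. Its nine mixed second differences are nonpositive by (3), and their sum is

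$$f_K(\bot)+f_K(\top)-f_K(t)-f_K(t')=0.$$

Hence $f_K(x_A,y_B)+f_K(y_A,x_B)=f_K(x)+f_K(y)$, which is impossible for an edge. □

**Lemma 4.2.** *Let $d\le y\le u$ be feasible in an oriented instance. After forbidding all other labels and adding a linear function, $d,y,u$ are minimizers. If $\{d,y\}$ and $\{y,u\}$ are edges that change a common variable, then $d,y,u$ can be made the only minimizers.*

*Proof.* Apply Lemma 4.1 to the cube between $y$ and $u$. It gives costs for the labels $u_v\ne y_v$ under which $y$ and $u$ minimize over this cube. If they form an edge, we make them the only minimizers there. Choose costs for the labels $d_v\ne y_v$ in the same way. The resulting function $g$ satisfies

$$g(z)\ge g(y\vee z)+g(y\wedge z)-g(y)\ge g(y).$$

Under the additional assumption, equality forces $y\vee z\in\{y,u\}$ and $y\wedge z\in\{y,d\}$. These two labellings differ from $y$ on disjoint sets, so $z\in\{d,y,u\}$. □

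**Theorem 4.3.** *Let $\Gamma$ be not frustrated. If some instance has a cheapest completion $x$ and a completion $y$ with $\operatorname{inv}(y)<\operatorname{inv}(x)$, then $\Gamma$ is mixed.*

*Proof.* The proof has three parts.

**Preparation.** Orient the instance and let $z$ maximize $G_x$. Forbid all labels except $x_v,y_v,z_v$ at each $v$. This preserves $\operatorname{inv}(x)$ and does not increase $\operatorname{inv}(y)$. Every variable now has at most three labels, and every prescribed variable has at most two.

By (1), $\operatorname{inv}$ is additive over the blocks of Lemma 4.1. So the strict inequality holds within one block. We fix all other variables at $x$ and ignore them. Now choose $z$ anew as a maximizer of $G_x$ with $\Delta(x,z)$ minimal. The prescribed variables in $\Delta(x,z)$ are called *ports*.

Apply Lemma 4.1 also to the cube with labels $x_v,z_v$, and call its blocks inside $\Delta(x,z)$ *pieces*. The value $G_x(z)>0$ is a sum over the pieces. A piece without a port contributes at most 0, because $x$ is a cheapest completion. By the choice of $z$, every piece therefore contains a port.

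By Lemma 4.1, one edge of $f$ changes all ports, and for each piece one edge changes all of its variables between $x_v$ and $z_v$. So the triples $(v,x_v\wedge z_v,x_v\vee z_v)$ with $v\in\Delta(x,z)$ lie in one component of $H$.

It now suffices to construct implications whose two ends use any of these label pairs. Attaching links then converts all ends to one common pair. This neither changes the number of minimizers nor creates a variable with three labels.

**The loose implication.** Suppose that $z$ only raises or only lowers labels within each piece. Then $z$ is feasible, and

$$G_x(z)=f(x)-f(z)\le f(y)-f(z)\le\operatorname{inv}(y),$$

which is a contradiction. So some piece contains both raised and lowered variables. Restrict the cube to this piece, and use Lemma 4.2 to make $x\wedge z$, $x$ and $x\vee z$ minimizers. Then $z$ is not a minimizer, since otherwise $x\wedge z$ and $x\vee z$ could not form an edge.

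Suppose that for every raised variable $p$ and every lowered variable $q$ some minimizer $z^{pq}$ agrees with $z$ at both. Then $z=\bigvee_p\bigwedge_qz^{pq}$ is a minimizer as well. Hence some pair $(p,q)$ never takes the value (upper, lower). The three minimizers above supply the other three values, so this is a loose implication.

**The tight implication.** Put $z^+=x\vee z$, and apply Lemma 4.1 to the cube between $y$ and $y\vee z^+$. Starting from $y$, let $y^+$ arise by raising the blocks that contain a port, and let $y'$ arise by raising the other blocks. Then $y'$ and $y'\wedge z^+$ are completions, and $y'\vee z^+=y\vee z^+$. Additivity over the blocks and (3) give

$$f(y)-f(y^+)=f(y')-f(y'\vee z^+)\ge f(y'\wedge z^+)-f(z^+)\ge f(x)-f(z^+).$$

Symmetrically, we get $y^-\le y$ with $f(y)-f(y^-)\ge f(x)-f(x\wedge z)$. If $y^+$ and $y^-$ changed disjoint sets of variables, then (2) would give $\operatorname{inv}(y)\ge G_x(z)$.

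So a block raised by $y^+$ meets a block lowered by $y^-$. Let $u\ge y$ and $d\le y$ arise by changing only the first and only the second of these blocks. Then $\{y,u\}$ and $\{d,y\}$ are edges. The first block contains a port $p$ that $z$ raises, and the second contains a port $q$ that $z$ lowers. Hence $d_p=y_p$ and $u_q=y_q$. By Lemma 4.2, $d,y,u$ can be made the only minimizers. This is a tight implication with ends $p,q$. □

Theorems 3.4 and 4.3 prove Theorem 2.2(a).

## 5 The hard cases

### 5.1 Networks

A *network* consists of 0/1 nodes, some of which are prescribed, a set of *tight arcs*, and a function

$$\Phi(x)=\ell(x)+\sum_{(a,b)}\kappa_{ab}(x_a-x_b)^+.$$

Here $\ell$ is linear, and the sum runs over *soft arcs* with weights $\kappa_{ab}\ge0$. A vector is *admissible* if $x_a\le x_b$ for all tight arcs $(a,b)$. For admissible $x$, define

$$\operatorname{val}(x)=\max\{2\Phi(x)-\Phi(x\vee z)-\Phi(x\wedge z)\mid z\text{ admissible}\}.\tag{4}$$

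The *value* of the network is the minimum of $\operatorname{val}(x)$ over all admissible $x$ with the prescribed entries. We assume that such a vector exists. A soft arc $(a,b)$ contributes to the expression in (4) as follows:

$$\begin{cases}-\kappa_{ab}(z_a-z_b)^+&\text{if }x_a=x_b,\\ 0&\text{if }x_a<x_b,\\ \text{a number in }[0,2\kappa_{ab}]&\text{if }x_a>x_b.\end{cases}\tag{5}$$

**Lemma 5.1.** *Let $\Gamma$ be mixed and not frustrated. Given a network, one can construct in polynomial time an instance of* PI($\Gamma$) *whose optimal value is the value of the network.*

*Proof.* In the two implications, forbid all labels that no minimizer uses, and apply Lemma 3.1. The two ends of an implication are oriented alike, since otherwise $00$ and $11$ would generate $10$. Reversing all tournaments if necessary, we may assume $0<1$ at both ends.

Take a variable with labels $0,1$ for each node, with costs $\ell$ and the given prescription. Attach a tight implication to each tight arc. For each soft arc $(a,b)$, add a 0/1 variable $o$, the cost $\kappa_{ab}(x_a-x_o)$, and loose implications with ends $(o,a)$ and $(o,b)$. Multiply all implications by a large number $N$. The resulting instance $f$ is oriented.

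Call a labelling *regular* if it minimizes every implication. After subtracting a constant, $f\ge\Phi$ holds on regular labellings. Every admissible vector has a regular extension with $f=\Phi$, obtained by setting $x_o=\min(x_a,x_b)$.

Let $N$ be a sufficiently large constant multiple of the sum of the absolute values of the coefficients of $\Phi$. Then only regular completions $x$ can minimize $\operatorname{inv}$. For these, only labellings $z$ with regular $x\vee z$ and $x\wedge z$ matter in Lemma 3.3.

Such a $z$ is admissible on the nodes. Indeed, if it takes $10$ on a tight arc, then $x$ takes $01$. So $x\wedge z$, $x$ and $x\vee z$ are the three minimizers of that implication. This is impossible, because they take at most two labels at each variable. Hence $\operatorname{inv}(x)\le\operatorname{val}(x)$ for regular $x$ with $f(x)=\Phi(x)$.

Conversely, let $x$ be any regular labelling and let $z$ be an admissible vector. Extend the node vectors $x\vee z$ and $x\wedge z$ to regular labellings $e^+$ and $e^-$ with $f=\Phi$. By (3),

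$$f(x)-f(x\vee e^+)\ge f(x\wedge e^+)-f(e^+)\ge\Phi(x)-\Phi(x\vee z),$$

and symmetrically for $x\wedge e^-$. These two labellings change disjoint sets of variables. A variable with two labels cannot be both raised and lowered, and a tight implication is changed by both only if $z$ takes $10$ on its arc. Now (2) gives $\operatorname{inv}(x)\ge\operatorname{val}(x)$. □

**Theorem 5.2.** *If $\Gamma$ is mixed and not frustrated, then approximating* PI($\Gamma$) *within $17/16-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*Proof.* Let $m$ sets of size four be given. For every $\eta>0$, it is NP-hard to distinguish whether some 2-colouring leaves no set monochromatic or every 2-colouring leaves at least $(1/8-\eta)m$ sets monochromatic (Håstad [7]).

Take a free node $i$ for every element. Add nodes $p$ and $p_C$, prescribed to 0, and nodes $q$ and $q_C$, prescribed to 1, where $C$ runs over the sets. The tight arcs are $(p_C,i)$ and $(i,q_C)$ for $i\in C$. The soft arcs are $(p,i)$ and $(i,q)$, each of weight $m$. Put

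$$\ell(x)=m(x_q-x_p)+\sum_C(x_{q_C}-x_{p_C}).$$

Every 2-colouring $x$ is admissible. In (4), each set contributes at most 1, and it can contribute 1 exactly if $z$ is constant on it. The nodes $p,q$ and the soft arcs together contribute $2m$ if $z$ flips $p$, $q$ and all elements. Otherwise they contribute at most $m$ by (5). So $\operatorname{val}(x)$ equals $2m$ plus the number of monochromatic sets, and Lemma 5.1 applies. □

### 5.2 The ratio 2 is best possible

A unique game is a bipartite graph with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each constraint $e=(u,v)$. A map $\chi$ from the vertices to $[R]$ satisfies $e$ if $\chi(v)=\pi_e(\chi(u))$. The Unique Games Conjecture [9] states that for every $\eta>0$ there is an $R$ for which the following cases are NP-hard to distinguish:

- YES: some map satisfies at least a $1-\eta$ fraction of the constraints.
- NO: no map satisfies more than an $\eta$ fraction.

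We use biased long codes, as Dinur and Safra [3] do, and the decoding by influences of Khot, Kindler, Mossel and O'Donnell [10]. For $h:\{0,1\}^R\to[0,1]$ under a product measure, $\operatorname{Inf}_i^{\le k}(h)$ is the sum of the squared Fourier coefficients over the sets of size at most $k$ that contain $i$. It is convex in $h$ and at most 1, and its sum over $i$ is at most $k$. We need the following special case of Mossel's theorem [13, Theorem 1.14].

*Fix a distribution with support $\{00,01,11\}$ and $\gamma>0$. There are $\Lambda,\tau>0$ and $k$ such that the following holds for every $R$. Let $(X,Y)$ consist of $R$ independent samples. If $h(X)$ and $h'(Y)$ take values in $[0,1]$, have means at least $\gamma$, and have $\operatorname{Inf}_i^{\le k}\le\tau$ for all $i$, then $\mathbb E[h(X)h'(Y)]\ge\Lambda$.*

**Theorem 5.3.** *Assume the Unique Games Conjecture. If $\Gamma$ is mixed and not frustrated, then approximating* PI($\Gamma$) *within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

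*Proof.* We construct a network of value at most $1+2\delta$ in the YES-case and at least $2-6\delta$ in the NO-case. Lemma 5.1 then gives the theorem.

**The construction.** Let $1/\delta$ be a large integer, $L=\delta^{-2}$ and $\gamma=\delta/L$. For uniform $\theta\in[L]^R$, put $S_j=\{i\mid\theta_i\le j\}$. Choose a rational $\Lambda\le1$ and $\tau,k$ such that Mossel's theorem applies to all pairs $(S_{j-1},S_j)$ with $2\le j\le L-1$. Put $M=1/(\delta\Lambda)$. Finally, let $\eta$ be sufficiently small in terms of these constants.

There are nodes $p$ and $q$, prescribed to 0 and 1, and $\ell(x)=x_q-x_p$. There is also a node $(v,j,S)$ for every right vertex $v$, every $1\le j<L$ and every $S\subseteq[R]$.

A random *chain* $\omega$ is drawn as follows. Choose a left vertex $u$ with probability proportional to its degree. Choose $\theta$ and, independently, uniform constraints $e_j=(u,v_j)$ at $u$ for $1\le j<L$. The nodes of the chain are

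$$b_0=p,\qquad b_j=(v_j,j,\pi_{e_j}(S_j))\quad(1\le j<L),\qquad b_L=q.$$

For every chain $\omega$ and every step $j\in[L]$, add the arcs

- $(b_{j-1},b_j)$, soft of weight $M\Pr(\omega)$;
- $(b_{j-1},r_{\omega,j})$, soft of weight $\Pr(\omega)$;
- $(r_{\omega,j},t_{u,b_j})$, tight;
- $(t_{u,b_j},b_j)$, soft of weight $\delta\Pr(\omega)$.

The last three arcs form a *bypass*. The node $r_{\omega,j}$ is private to it, whereas $t_{u,b}$ is shared by all chains that have left vertex $u$ and contain $b$. Weights of parallel arcs are added. The network has polynomial size.

**The YES-case.** Let $\chi$ satisfy a $1-\eta$ fraction of the constraints. Set $x_{(v,j,S)}=1$ exactly if $\chi(v)\in S$. Give $t_{u,b}$ the value $x_b$ and give $r_{\omega,j}$ the value $\min(x_{b_{j-1}},x_{b_j})$. This vector is admissible.

With probability at least $1-L\eta$, all constraints of a chain are satisfied. Its values then change exactly once, from 0 to 1 at step $j=\theta_{\chi(u)}$. Hence the soft arcs with $x_a>x_b$ have total weight at most $(M+1)L^2\eta$.

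Call such a chain successful if moreover $j\ge1/\delta$. The probability $s$ of success is at least $1-L\eta-\delta$. Route $\Pr(\omega)$ units from $p$ to $q$ along each successful chain, using the bypass at step $j$. Every soft arc on this route has equal $x$-values at its ends.

No soft arc carries more than its weight. This is clear except for $(t_{u,b_j},b_j)$. Given $u$, $e_j$ and $S_j$, the event $\theta_{\chi(u)}=j$ has probability at most $1/j\le\delta$, which settles this arc. For $j=L$ we condition on $u$ only.

For admissible $z$, the terms $(z_a-z_b)^+$ on the soft arcs of a route add up to at least $(z_p-z_q)^+$. By (5), the expression in (4) is at most

$$1+z_p-z_q-s(z_p-z_q)^++2(M+1)L^2\eta\le2-s+2(M+1)L^2\eta\le1+2\delta.$$

**The NO-case.** Let $x$ be admissible with $x_p=0$ and $x_q=1$. We may assume $\operatorname{val}(x)\le2$. Conditional on $u$, let $\rho_j(u)$ be the probability that the chain goes from 0 to 1 at step $j$. Let $\nu(u)$ be the expected number of steps from 1 to 0. Then $\sum_j\rho_j(u)=1+\nu(u)$. Taking $z\equiv1$ in (4) gives $\operatorname{val}(x)\ge1+M\,\mathbb E\nu(u)$, so $\mathbb E\nu(u)\le1/M$.

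Now put $z=1-x$ on all chain nodes. The linear term contributes 2, and by (5) the arcs $(b_{j-1},b_j)$ contribute nonnegatively. For the bypass nodes belonging to a pair $(u,j)$ we have two admissible choices. Setting them all to 1 loses at most $\delta\Pr(u)$. Giving each of them the value $z_{b_j}$ of the node to which it leads loses at most $\rho_j(u)\Pr(u)$. Therefore

$$\operatorname{val}(x)\ge2-\mathbb E_u\sum_{j=1}^L\min(\delta,\rho_j(u)).\tag{6}$$

For $1\le j<L$, let $h_{u,j}(S)$ be the average of $x_{(v,j,\pi_e(S))}$ over the constraints $e=(u,v)$ at $u$. Means and influences refer to the distribution of $S_j$. Call $u$ *influential* if $\operatorname{Inf}_i^{\le k}(h_{u,j})>\tau$ for some $i,j$.

We claim that influential vertices have probability less than $\delta$. Map each of them to such an $i$. Map each right vertex $v$ to a random index that has influence at least $\tau/2$ on one of the functions $x_{(v,j,\cdot)}$, if there is one. There are at most $2kL/\tau$ such indices. By convexity, $\pi_e(i)$ is among them for at least a $\tau/2$ fraction of the constraints at an influential vertex. If the claim failed, we would satisfy a fraction $\delta\tau^2/(4kL)>\eta$ in expectation.

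By Markov's inequality, $\nu(u)\ge\Lambda$ has probability at most $\delta$. Consider a vertex $u$ that is not influential and has $\nu(u)<\Lambda$. Let $\mu_j$ be the mean of $h_{u,j}$, and put $\mu_0=0$ and $\mu_L=1$. For $2\le j<L$, step $j$ goes from 1 to 0 with probability

$$\mathbb E[h_{u,j-1}(S_{j-1})(1-h_{u,j}(S_j))]<\Lambda.$$

By Mossel's theorem, $\mu_{j-1}\ge\gamma$ therefore implies $\mu_j>1-\gamma$.

Let $j^*$ be the first index with $\mu_{j^*}\ge\gamma$. Then $\rho_j(u)\le\gamma$ for all $j\notin\{j^*,j^*+1\}$. So the sum in (6) is at most $2\delta+L\gamma=3\delta$ for this $u$. The remaining vertices contribute at most $2\delta+1/M\le3\delta$ to the expectation. Hence $\operatorname{val}(x)\ge2-6\delta$. □

### 5.3 Frustrated languages

**Theorem 5.4.** *If $\Gamma$ is frustrated, then approximating the optimal value of* PI($\Gamma$) *within $|V|^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard for every $\varepsilon>0$.*

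*Proof.* **The construction.** Take an instance showing frustration, restrict its ends to $\{0,1\}$, and minimize over its other variables. Up to a linear function, the result is $\kappa x_px_q$ with $\kappa\in(0,\infty]$. Put this function on the three pairs of a triangle, and give each label 1 a positive reward smaller than $\kappa$. The minimizers are the triples with exactly one 1. This relation defines every Boolean relation by conjunction and existential quantification (Schaefer [15]). So for each clause of length at most four there is an instance whose minimizers project onto its satisfying assignments.

Given a 3-CNF formula $\psi(\alpha,\beta)$, it is $\Sigma_2^p$-complete to decide whether $\psi(\alpha,\cdot)$ is unsatisfiable for some $\alpha\in\{0,1\}^n$ (Stockmeyer [16]). Take variables $\alpha$ and, for $j=1,\dots,k$, variables $\beta^j$ and $t_j$. Impose the clauses

$$\neg t_j\vee C(\alpha,\beta^j)\quad(C\text{ a clause of }\psi),\qquad\neg t_i\vee\neg t_j\quad(i<j).$$

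Implement each clause by its own instance, scaled so that missing its minimum costs at least $k$. Give every $t_j=1$ a reward of 1, and prescribe $t_j=0$ for all $j$. Call a completion regular if it minimizes all clause instances.

**The YES-case.** Let $x$ be a regular completion for which $\psi(\alpha,\cdot)$ is unsatisfiable. A cheaper labelling must satisfy all clauses and set exactly one $t_j$ to 1. It therefore gains 1 and changes $\alpha$. So $w=1$ on the variables $\alpha$ is feasible in (1), and $\operatorname{inv}(x)\le n$.

**The NO-case.** A completion that is not regular has $\operatorname{inv}(x)\ge k$. A regular one can be improved by 1 for each $j$: set $t_j=1$, choose a satisfying $\beta^j$, and adjust the auxiliary variables of the clauses containing $t_j$. Each variable is changed by at most two of these $k$ labellings. Adding their constraints in (1) gives $\operatorname{inv}(x)\ge k/2$.

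Since $|V|=O(k^2+k|\psi|)$, it suffices to take for $k$ a large fixed power of $|\psi|$. □

## 6 Recognizing the three cases

*Proof of Theorem 2.2.* Only decidability remains. Frustration, a loose implication and a tight implication are each witnessed by an instance together with three labellings, one for each of the required values on $(p,q)$. Identify variables that agree in all three labellings, and forbid the labels that none of the three uses. The result is still a witness, and its variable set is a subset of $D^3$.

For each such subset and each choice of ends, include every constraint that is finite on the three labellings, with an unknown weight $\lambda\ge0$. The defining conditions are then a finite system of strict and weak linear inequalities in $\lambda$ and $c$. □

With two labels there is no tight implication, so case (b) does not occur. There is also a formula that needs no fixed language.

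**Corollary 6.1.** *Let $f:2^V\to\mathbb Q$ be submodular, and let $m(A,B)=\min\{f(X)\mid A\subseteq X\subseteq V\setminus B\}$. For disjoint $Y,\bar Y$, the least $L_1$-norm of a linear perturbation under which some minimizer contains $Y$ and avoids $\bar Y$ is*

$$2m(Y,\bar Y)-m(Y,\emptyset)-m(\emptyset,\bar Y).$$

*Proof.* Lemma 3.3 gives

$$\operatorname{inv}(X)=\Bigl(f(X)-\min_{Z\supseteq X}f(Z)\Bigr)+\Bigl(f(X)-\min_{Z\subseteq X}f(Z)\Bigr).$$

If $Z$ attains $m(Y,\emptyset)$, then every completion $X$ satisfies

$$f(X)-f(X\cup Z)\ge f(X\cap Z)-f(Z)\ge m(Y,\bar Y)-m(Y,\emptyset).$$

This bounds the first term from below, and a cheapest completion attains the bound. The second term is symmetric. □

The absence of bounds is essential here. Take $f(x)=\sum_ia_i(|x_p-x_i|+|x_q-x_i|)$ with positive integers $a_i$, prescribe $x_p=0$ and $x_q=1$, and fix the coefficients of $p$ and $q$. A valid perturbation then exists exactly if the $a_i$ can be split into two parts of equal sum.

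For languages without hard constraints, case (b) has a simple description. Call labels $a,b$ *twins* if replacing $a$ by $b$ in any one argument of any $\varphi\in\Gamma$ changes $\varphi$ by an amount that does not depend on the other arguments.

**Corollary 6.2.** *A finite-valued language that is not frustrated is mixed if and only if it has three labels no two of which are twins.*

*Proof.* Consider a variable with three labels in a tight implication. If two of these labels were twins, exchanging them in the corresponding minimizers would produce a fourth minimizer.

Conversely, take three labels no two of which are twins. Fixing all but two arguments of a function of $\Gamma$ gives a binary function $\psi$. Consider the differences $\psi(\cdot,b')-\psi(\cdot,b)$ on the three labels. They are closed under negation, and each pair of the labels is separated by one of them. Hence two of them, $g$ and $g'$, have unique and distinct minimizers $a$ and $a'$. Shift both minima to 0, and let $\epsilon$ be the least positive value of $g$ and $g'$. After adding linear terms we obtain the instance

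$$f=(g(x_v)-\epsilon)\,x_p+(g'(x_v)-\epsilon)\,x_q,$$

where the two labels of $p$ and of $q$ are written as $0,1$. Prescribe $x_p=x_q=0$, so that all three completions are cheapest. For $x_v=a'$, inequality (2) gives $\operatorname{inv}(x)\ge2\epsilon$. For the third label, $w_v=\epsilon$ is feasible in (1). Now apply Theorem 4.3. □

For example, the function $|a-b|$ belongs to case (a) on $\{0,1\}$ and to case (b) on $\{0,1,2\}$.

Finally, the classification does not depend only on which relations a language can define, in contrast to those in [11, 17]. Let $\Gamma_{\rm mon}$ consist of the hard constraints $x_u=g(x_v)$ for all nondecreasing maps $g$ on $\{0,1,2\}$. Both $\Gamma_{\rm mon}$ and $\Gamma_{\rm mon}\cup\Gamma_{\rm cut}$ are closed under minimum and maximum, so neither is frustrated.

With two labels per variable, an instance of $\Gamma_{\rm mon}$ splits into independent parts with at most two feasible labellings each. So there is no loose implication, and PI($\Gamma_{\rm mon}$) is polynomial.

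On the other hand, one arc $e=(i,j)$ of $\Gamma_{\rm cut}$ gives a loose implication if $x_e=1$ is forbidden. It gives a tight one under the linear costs $([x_e\ge1]-x_i)+(x_j-[x_e=2])$. So $\Gamma_{\rm mon}\cup\Gamma_{\rm cut}$ belongs to case (b). Yet $\Gamma_{\rm mon}$ defines all constraints of $\Gamma_{\rm cut}$, because two bits satisfy $\beta\le\alpha$ exactly if $\alpha=[y\ge1]$ and $\beta=[y=2]$ for some $y$. The auxiliary variable $y$ has cost coefficients of its own, and the freedom to change them makes the problem easy.
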